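\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vt}{\vartheta}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cid}{\xrightarrow{\ w\ }}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
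\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Span versus frequency: optimal estimation of the cointegration space of continuous-time state space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cointegrated L\'evy-driven state space model is observed with step $h$ over a time span $T$. Is the precision for its cointegration space governed by $T$ or by the number $n=T/h$ of observations? We determine the optimal rate for every model, every cointegrating vector and all $h\le 1\le T$. If $d$ series are driven by fewer than $d$ shocks, the cointegration space generically splits into layers with rates $T,\,T/h,\,T/h^2,\dots$ In degenerate models the rate has phase transitions in $(T,h)$. From a fixed time window exactly $d-\rank H$ independent cointegration relations can be estimated consistently, where $H$ is the transfer function. A single least squares estimator attains all these rates. The matching lower bound holds whenever the L\'evy process has a non-singular Gaussian part. For generic Brownian-driven models and $T\to\infty$ we also find the exact minimax constant, with no condition linking $h$ and $T$.
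\end{abstract}

\noindent\emph{Keywords:} Cointegration, infill asymptotics, MCARMA process, minimax rate, mixed normal distribution, sampling frequency, state space model, stochastic singularity.

\section{Introduction}

The subject of this paper is the precision with which the cointegration space of a continuous-time linear state space model can be estimated from discrete observations. The model is driven by an $\R^m$-valued L\'evy process $L$, whose components we call shocks. Its state $X$ in $\R^N$ and its output $Y$ in $\R^d$ satisfy
\[
 \mathrm dX(t)=AX(t)\dd t+B\dd L(t),\qquad Y(t)=CX(t),
\]
and its transfer function is $H(s)=C(s-A)^{-1}B$. Following Fasen-Hartmann and Scholz \cite{FS1}, a model with $c$ common trends is written with $A=\diag(0_{c\times c},A_2)$, $B=(B_1^\tp,B_2^\tp)^\tp$ and $C=(C_1,C_2)$, so that
\begin{equation}\label{model}
 Y=C_1X_1+C_2X_2,\qquad X_1(t)=Z+B_1L(t),\qquad X_2(t)=\int_{-\infty}^te^{A_2(t-u)}B_2\dd L(u).
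\end{equation}
The \emph{cointegration space} $\cB=\{b\in\R^{1\times d}:bC_1=0\}$ has dimension $r=d-c$.

In \cite{FS2} the same authors observe $Y$ at $n$ time points with a fixed distance $h$. They prove that the quasi-maximum likelihood (QML) estimator of $\cB$ converges at rate $n$. For fixed $h$ the sample size $n$ and the span $T=nh$ are proportional, so the theorem does not say which of the two is responsible for the rate.

The usual answer is the span. This view goes back to Shiller and Perron \cite{SP} for unit root tests. For cointegration in continuous time, see Phillips \cite{Ph1} and Chambers \cite{Ch1,Ch2}. In \cite{Ch1} the step $h$ affects the asymptotic variance. In \cite{Ch2} both span and frequency may grow, and least squares is inconsistent when the span is fixed.

However, the model of \cite{FS2} allows fewer shocks than series, and then the usual answer is wrong. Let $Y^\I=L$ and $Y^\II=\Gamma L+V$, where $\mathrm dV=-V\dd t+\mathrm dL$. Then
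\[
 \mathrm d\big(Y^\II-(\Gamma+1)Y^\I\big)=-(Y^\II-\Gamma Y^\I)\dd t .
\]
This equation contains the long-run parameter $\Gamma$ and no noise. Sampling destroys such exact relations (see Georgiou and Lindquist \cite{GL}), which is why they leave no trace in the rate for fixed $h$.

The aim of this paper is to find the optimal rate as a function of both $T$ and $h$. We attach to each $b\in\cB$ a \emph{noise level} $\sigma_{T,h}(b)$, the value of a finite-dimensional least squares problem. We show that the smallest attainable error for $b$ is of order $\sigma_{T,h}(b)/T$, uniformly over compact sets of models. This has the following consequences.
\begin{itemize}
\item For almost every model with $m<d$, there are $m-c$ cointegration relations with optimal rate $T$. The next $m$ have rate $T/h=n$, the next $m$ have rate $T/h^2$, and so on until $\cB$ is exhausted.
\item For an arbitrary model the optimal error is a minimum of maxima of monomials $T^{-k-1}h^l$. The exponents can be read off from $H$.
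\item For fixed $T$ and $h\to0$, the consistently estimable relations form a space of dimension $d-\rank H$. In particular, if $m=c$, the whole cointegration space can be estimated at rate $n$ even though the span does not grow.
\item For generic models and $T\to\infty$ the minimax constant is explicit. On the layer with rate $T/h^l$ it involves the Bernoulli number $\mathsf B_{2l}$.
\end{itemize}

Two lines of earlier work come closest. The first concerns multicointegration in discrete time, where a singular long-run covariance matrix permits the rate $n^2$. See Phillips and Kheifets \cite{PK}, and for pivotal tests Sun, Phillips and Kheifets \cite{SPK} and Sun and Yang \cite{SY}. These papers have no sampling step. Their effect corresponds to the powers of $T$ above, and Section~\ref{sec:biv} shows how finely one has to sample to obtain it. The second line concerns ergodic hypoelliptic diffusions, where drift parameters of the smooth component gain a factor $1/h$ in the rate. See Ditlevsen and Samson \cite{DS} and Gloter and Yoshida \cite{GY}. In \cite{GY} the state is observed, its division into a rough and a smooth layer is given, $T\to\infty$ and $nh^2\to0$. Here the state is hidden and non-stationary, the layers are unknown and arbitrarily many, and the span may be fixed.

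The ingredients of our estimator are familiar. Smooth test functions are used to identify differential equations since Shinbrot \cite{Sh}. Augmenting a cointegrating regression by differences follows Saikkonen \cite{Sa}. Regression on a fixed number of weighted averages, with $F$-type limits, appears in Hwang and Sun \cite{HS}. The new steps are the identification of the noise level and a duality argument which turns it into a least favourable model of the same dimensions.

The paper is organized as follows. Section~\ref{sec:2} introduces the model, the noise level and the estimator. Section~\ref{sec:3} proves the upper and lower bounds and evaluates the rate. Section~\ref{sec:4} treats the limit distribution and the minimax constant. Examples follow in Section~\ref{sec:5} and conclusions in Section~\ref{sec:6}. Three auxiliary lemmas are proved in the appendix.

\subsubsection*{Notation}

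We write $|\cdot|$ for the Euclidean and the Frobenius norm, $\ii$ for the imaginary unit, $\adj$ for the adjugate, $\cid$ for weak convergence and $\KL$ for the Kullback--Leibler divergence. Scalars added to matrices are multiples of the identity. The coefficients of a power series $a(s)$ are $a_0,a_1,\dots$, and $\rank H$ is the rank over the rational functions. The superscripts $\I$ and $\II$ select the first $c$ and the last $r$ rows. The forward difference is $\Delta Y_i=Y_{i+1}-Y_i$. We write $x\lesssim y$ if $x\le\mathfrak Cy$, and $x\asymp y$ if also $y\lesssim x$. Unless stated otherwise, $\mathfrak C$ depends only on the compact set $\Theta$, the law of $(L,Z)$ and the tuning parameters introduced below.

\section{Noise levels and block regression}\label{sec:2}

\subsection{Parametric model}

Let $0<c<d\le N$ and $c\le m$. The parameter is $\vt=(A_2,B,C)$.

\begin{assumption}\label{A}\mbox{}
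\begin{itemize}
\item[(A1)] $L$ is a two-sided L\'evy process with $\E L(1)=0$ and $\Cov L(1)=I_m$. The vector $Z$ is square integrable and independent of $L$.
\item[(A2)] All eigenvalues of $A_2$ lie in the open left half-plane.
\item[(A3)] $(A,B,C)$ is minimal and $\rank C=d$.
\item[(A4)] $C_1^\I$ is invertible.
\end{itemize}
\end{assumption}

Assumption~\ref{A} is in force throughout. The parameters satisfying it form an open set $\mathcal M$, and $\Theta$ is a compact subset of $\mathcal M$. We put
\[
 \Gamma=C_1^\II(C_1^\I)^{-1},\qquad \beta=(-\Gamma,I_r),\qquad \Sigma^\I=C_1^\I B_1(C_1^\I B_1)^\tp .
\]
Minimality gives $\rank B_1=c$, so $\Sigma^\I$ is positive definite. The cointegrating vectors are $b=\ell\beta$ with $\ell\in\R^{1\times r}$, and estimating $b$ means estimating $\ell\Gamma$. For lower bounds and for bounded spans we need a further condition.

\begin{assumption}\label{B}
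The Gaussian part of $L$ has a non-singular covariance matrix.
\end{assumption}

\begin{remark}
A non-singular covariance matrix of $L(1)$ can be absorbed in $B$, and (A4) holds after reordering the series. In contrast to \cite{FS2}, we need neither fourth moments nor identifiability of the short-run parameters. Under Assumption~\ref{B} we can write $L=\epsilon_0W_0+L'$ with $\epsilon_0>0$, where $W_0$ is a standard Brownian motion independent of the L\'evy process $L'$.
\end{remark}

We observe $Y_i=Y(ih)$ for $i=0,\dots,n$, where $h\le1\le T=nh$. The law of the observations is $\PP_\vt$. Asymptotic statements refer to arbitrary sequences $n\to\infty$, $h=h_n$ and $\vt=\vt_n\in\Theta$, and are therefore uniform over $\Theta$. With $F=e^{Ah}-I=\diag(0,F_2)$, the sampled state satisfies
\begin{equation}\label{sampled}
 (\Delta-F)X(ih)=\xi_{i+1},\qquad \xi_i=\int_{(i-1)h}^{ih}e^{A(ih-u)}B\dd L(u).
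\end{equation}
The $\xi_i$ are iid, and their covariance matrix $\Sigma_h$ is non-singular by controllability.

\subsection{The noise level of a cointegration relation}

For a row vector $y$ of length $N$ and a power series $\lambda$ with such coefficients, let
\[
 |y|_h^2=\frac1h\big|y\Sigma_h^{1/2}\big|^2=\int_0^1|ye^{Aht}B|^2\dd t,\qquad
 \|\lambda\|_\rho^2=\sum_{k\ge0}\rho^{2k}|\lambda_k|_h^2 .
\]
By Lemma~\ref{L:norm}, $|y|_h\asymp\sum_{l=0}^{N-1}h^l|yA^lB|$.

\begin{definition}
Let $\tilde A\in\R^{N\times N}$. A real formal power series $\lambda$ is an \emph{$\tilde A$-chain for $b$} if $\lambda(s)(s-\tilde A)=a(s)C$ for a power series $a$ with $a(0)=b$. The \emph{noise level} of $b\in\cB$ is
\[
 \sigma_{T,h}(b)=\min\big\{\|\lambda\|_{1/T}:\ \lambda\text{ is a polynomial $A$-chain for $b$ of degree less than }N\big\}.
\]
\end{definition}

For a polynomial $A$-chain, $g=aH=\lambda B$ is a polynomial. Conversely, let $a$ and $aH$ be polynomials. Then $aC(s-A)^{-1}$ is a polynomial plus a term $y(s-A)^{-1}$ with $y(s-A)^{-1}B=0$, and $y=0$ by controllability. Thus polynomial $A$-chains correspond to the scalar differential equations
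\begin{equation}\label{ode}
 a(\mathrm D)Y=g(\mathrm D)\,\mathrm DL,\qquad a(0)=b,
\end{equation}
which the model implies. The noise level measures the shocks and the discretization error in the best of these equations, averaged over a window of length $T$. The choice $a(s)=\det(I-sA_2^{-1})\,b$ shows that $\sigma_{T,h}(b)\lesssim|b|$. As a quotient norm, $\sigma_{T,h}$ is a norm on $\cB$.

\subsection{The estimator}

Fix integers $q\ge N$ and $K\ge\nu+d$, where $\nu=3c+qd$. Fix also a smooth probability density $\phi$ with compact support in $(0,1)$. We form $K$ blocks of $M=\lfloor n/K\rfloor$ steps, each of duration $\tau=Mh\asymp T$. With $w_i=\phi(i/M)/\sum_{i'}\phi(i'/M)$ define, for $j=1,\dots,K$,
\[
 \langle Y\rangle_j=\sum_iw_iY_{(j-1)M+i},\qquad R_j=\langle Y^\I\rangle_j-Y^\I_{(j-1)M},\qquad S_j=Y^\I_{jM}-Y^\I_{(j-1)M}.
\]
We regress $\langle Y^\II\rangle_j$ by least squares on the $\nu$ variables
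\begin{equation}\label{reg}
 \langle Y^\I\rangle_j,\quad R_j,\quad S_j,\quad\langle\Delta Y\rangle_j,\ \dots,\ \langle\Delta^qY\rangle_j .
\end{equation}
The estimator $\widehat\Gamma$ is the coefficient matrix of $\langle Y^\I\rangle_j$. It uses only $c$ and an upper bound for $N$. Neither $m$ nor any of the equations \eqref{ode} has to be known.

\section{The optimal rate of convergence}\label{sec:3}

We proceed in three steps. We bound the error of $\widehat\Gamma$ by $\sigma_{T,h}/T$, show that this order cannot be improved, and then evaluate it.

\subsection{Upper bound}

\begin{theorem}\label{T:up}
Suppose that $T\to\infty$ or that Assumption~\ref{B} holds. Then the regressors \eqref{reg} are linearly independent with probability tending to one, and
\[
 \sup_{\ell\ne0}\frac{T\,|\ell(\widehat\Gamma-\Gamma)|}{\sigma_{T,h}(\ell\beta)}=\mathcal O_p(1).
\]
\end{theorem}

\subsubsection{Proof of Theorem~\ref{T:up}}

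The regressors can be nearly collinear, at many different scales. We therefore express them exactly through a fixed number of well-conditioned random vectors.

Let $\varepsilon_i=\Sigma_h^{-1/2}\xi_{i+1}$ and $\chi(z)=\det(I-zF_2^{-1})$. On stationary sequences, $\chi(\Delta)$ has the inverse $\prod_\mu(1-e^{\mu h})\sum_{i\ge1}e^{\mu h(i-1)}\mathsf S^{-i}=\sum_i\kappa_i\mathsf S^{-i}$. Here $\mathsf S$ is the forward shift and $\mu$ runs through the eigenvalues of $A_2$. Since $|1-e^{\mu h}|\asymp1-|e^{\mu h}|\asymp h$,
\begin{equation}\label{kappa}
 \sum_i\kappa_i=1,\qquad\sum_i|\kappa_i|(1+ih)\lesssim1 .
\end{equation}
Put $U=\chi(\Delta)^{-1}\varepsilon$, and let $\zeta_j$ be the vector which stacks
\[
 \zeta_{j,k}=M^{k+1/2}\langle\Delta^kU\rangle_j,\qquad 0\le k<q+N .
\]
Let $\mathcal A$ be the space of $\R^{1\times d}$-valued polynomials $a$ of degree at most $q$ with $a(0)\in\cB$. For $a\in\mathcal A$ the function $p_a(z)=\chi(z)a(z)C(z-F)^{-1}$ is a polynomial of degree less than $q+N$, and $a(\Delta)Y$ is stationary. Hence \eqref{sampled} gives $a(\Delta)Y=p_a(\Delta)\Sigma_h^{1/2}U$, and so
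\begin{equation}\label{J}
 \langle a(\Delta)Y\rangle_j=\tau^{-1/2}J(a)\zeta_j,\qquad J(a)=\big(h^{1/2}M^{-k}p_{a,k}\Sigma_h^{1/2}\big)_k .
\end{equation}
The linear map $J$ is injective because $\rank C=d$, and $|J(a)|=h\|p_a\|_{1/M}$.

\begin{lemma}\label{L:disc}
For $b\in\cB$ and $T'\ge1$ there is $a\in\mathcal A$ with $a(0)=b$ and $h\|p_a\|_{h/T'}\lesssim\sigma_{T',h}(b)$.
\end{lemma}

\begin{proof}
Let $\lambda$ attain $\sigma_{T',h}(b)$. Put $s(z)=h^{-1}\log(1+z)$ and
\[
 \lambda'(z)=h^{-1}\lambda(s(z))\,f_z(hA),\qquad f_z(x)=\frac{\log(1+z)-x}{1+z-e^x}.
\]
Then $\lambda'(z)(z-F)=\lambda(s(z))(s(z)-A)$, so $\lambda'$ is an $F$-chain for $b$. For a small constant $\rho_1\le1/2$, the function $f_z(x)$ is holomorphic and bounded for $|z|<2\rho_1$ and $x$ in the set $O$ of Lemma~\ref{L:norm}. Let $\rho=\rho_1h/T'$. On $|z|=\rho$ we have $|s(z)|\le1/T'$, and Lemma~\ref{L:norm}(b) yields $h|\lambda'(z)|_h\lesssim\sigma_{T',h}(b)$. By Parseval's identity the same bound holds for $h\|\lambda'\|_\rho$.

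Lemma~\ref{L:red} replaces $\lambda'$ by a polynomial $F$-chain $\lambda''$ of degree less than $N$ and norm $\lesssim\|\lambda'\|_\rho$. The associated $a$ has degree at most $N$, and $p_a=\chi\lambda''$. Since $\sum_k\rho^k|\chi_k|\lesssim1$, we get $h\|p_a\|_\rho\lesssim\sigma_{T',h}(b)$. The degree of $p_a$ is bounded, so $\rho$ may be replaced by $h/T'$.
\end{proof}

\begin{lemma}\label{L:atoms}
Let $\Xi_j=(\zeta_j,\tau^{-1/2}R_j,\tau^{-1/2}S_j)$ and $\Xi=(\Xi_1,\dots,\Xi_K)$. Under the assumptions of Theorem~\ref{T:up}, every subsequence has a further subsequence along which $\Xi$ converges weakly to a law with a Lebesgue density. If $T\to\infty$, the limits of $\Xi_1,\dots,\Xi_K$ are iid centred Gaussian, and the limit of $\zeta_{j,0}$ has covariance matrix $\|\phi\|_{L^2}^2I_N$.
\end{lemma}

\begin{proof}
\textbf{Step 1:} $\Cov\Xi$ is bounded. Summation by parts gives $\zeta_{j,k}=M^{-1/2}\sum_if_iU_{(j-1)M+i}$. For large $M$ the weights vanish outside $0<i<M$, with $|f_i|\lesssim1$ and $|f_{i+1}-f_i|\lesssim1/M$. Now use \eqref{kappa} and Young's inequality. For $R_j$ and $S_j$ use $\E|Y(t)-Y(t')|^2\lesssim1+|t-t'|$.

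\textbf{Step 2:} The smallest eigenvalue of $\Cov\Xi$ stays away from zero. Otherwise, along a subsequence, combinations
\[
 \sum_j\Big(\sum_k\pi_{j,k}\zeta_{j,k}+\tau^{-1/2}\alpha_jR_j+\tau^{-1/2}\alpha_j'S_j\Big)=\sum_iv_i\varepsilon_i
\]
with coefficients $(\pi,\alpha,\alpha')$ of norm one have variance tending to zero. We may assume that these coefficients, $\vt$, and the bounded matrices $h^{-1}\Sigma_h$ and $(MF_2)^{-1}$ converge. By Parseval's identity the variance is at least
\[
 \frac1{2\pi}\int_1^2\Big|M^{-1/2}\sum_iv_ie^{iu/M}\Big|^2\dd x,\qquad u=\ii x .
\]
Put $z=e^{u/M}-1$, $\hat w=\sum_iw_ie^{iu/M}$ and $\pi_j(u)=\sum_k\pi_{j,k}u^k$. After multiplication by the bounded factor $Mz\chi(z)$, the function inside the norm equals
\[
 \sum_je^{(j-1)u}\Big\{\hat w\,Mz\,\pi_j(Mz)+\big[\alpha_j(\hat w-1)+\alpha_j'(e^u-1)\big]P_n(Mz)\Big\},
\]
where
\[
 P_n(u)=u\det\big(I-u(MF_2)^{-1}\big)\,C^\I(u-MF)^{-1}(h^{-1}\Sigma_h)^{1/2}.
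\]
The $P_n$ are polynomials and converge to a polynomial $P$ with $P(0)P(0)^\tp=\Sigma^\I$. Moreover, $Mz\to u$ and $\hat w\to\hat\phi(u)=\int\phi(t)e^{ut}\dd t$ uniformly. The limiting coefficients therefore satisfy
\[
 \sum_je^{(j-1)u}\hat\phi(u)\big[u\pi_j(u)+\alpha_jP(u)\big]+\sum_je^{(j-1)u}\big[\alpha_j'(e^u-1)-\alpha_j\big]P(u)=0
\]
on $\ii[1,2]$, and hence on $\mathbb C$. The $j$th term of the first sum is the transform of a function supported inside $(j-1,j)$. The second sum is the transform of a distribution supported on the integers. So each of them vanishes. From $u\pi_j(u)+\alpha_jP(u)=0$ at $u=0$ we get $\alpha_j=0$, and then $\pi_j=0$. Since $P$ has full row rank near $0$, also $\alpha_j'=0$. This is a contradiction.

\textbf{Step 3:} Let $T\to\infty$. Replace $U$ by $\varepsilon$ in $\zeta_j$, and $Y^\I$ by $C_1^\I B_1L$ in $R_j$ and $S_j$. By \eqref{kappa} and the bound on $f_{i+1}-f_i$, the first change has $L^2$-norm $\lesssim M^{-1}\sum_ii|\kappa_i|\lesssim1/\tau$. The second changes $\Xi_j$ by $\mathcal O(\tau^{-1/2})$ in $L^2$. The new vectors are iid. Each is an integral with respect to $L$ over one block, and its deterministic integrand is $\mathcal O(\tau^{-1/2})$ by Lemma~\ref{L:norm}(c). The characteristic exponent of $L$ is $-|v|^2/2+o(|v|^2)$ as $v\to0$. So the limit is Gaussian along any subsequence on which the covariances converge, and it is non-degenerate by Step 2. Finally, $M\sum_iw_i^2\to\|\phi\|_{L^2}^2$.

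Under Assumption~\ref{B}, we use that $\Xi$ is a linear functional of $L=\epsilon_0W_0+L'$. It is the sum of a Gaussian vector with covariance matrix $\epsilon_0^2\Cov\Xi$ and an independent tight vector. By Step 2 every limit has a density.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:up}]
Let the rows of $O_1$ be an orthonormal basis of $\{J(a):a(0)=0\}$. Let the $r$ rows of $O_2$ complete them to an orthonormal basis of $J(\mathcal A)$. By \eqref{J}, the last $qd$ regressors in \eqref{reg} are a deterministic invertible transformation of $O_1\zeta_j$. Furthermore,
\[
 \langle Y^\II\rangle_j-\Gamma\langle Y^\I\rangle_j=\tau^{-1/2}\big(\Upsilon'O_1\zeta_j+\Upsilon e_j\big),\qquad e_j=O_2\zeta_j,
\]
with deterministic matrices $\Upsilon'$ and $\Upsilon$, and $\Upsilon$ is invertible. Since $1/M\asymp h/T$, Lemma~\ref{L:disc} gives
\begin{equation}\label{Ups}
 |\ell\Upsilon|=\min\{|J(a)|:a\in\mathcal A,\ a(0)=\ell\beta\}\lesssim\sigma_{T,h}(\ell\beta).
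\end{equation}
Consider the \emph{standardized regression} of $e_j$ on
\[
 x_j=\tau^{-1/2}\Big(Y_0^\I+\sum_{i<j}S_i+R_j\Big)\quad\text{and}\quad x_j'=\big(\tau^{-1/2}R_j,\ \tau^{-1/2}S_j,\ O_1\zeta_j\big).
\]
If $\widehat\Gamma_0$ is its coefficient matrix for $x_j$, equivariance of least squares gives
\begin{equation}\label{equiv}
 \widehat\Gamma-\Gamma=\tau^{-1}\Upsilon\widehat\Gamma_0 .
\end{equation}

Take a subsequence along which $O_1$ and $O_2$ converge and $(\Xi,\tau^{-1/2}Y_0^\I)$ converges weakly. The limit of $(x_j')_{j\le K}$ has a density by Lemma~\ref{L:atoms}. Whatever the value of $Y_0^\I$, the design has full rank if the $K\times(\nu+1)$ matrix with rows $(1,\tau^{-1/2}\sum_{i<j}S_i,x_j')$ has full rank. Its Gram determinant is a polynomial in $(x_j')_{j\le K}$, and this polynomial is not zero. Indeed, for $\tau^{-1/2}S_j=(j,j^3,\dots,j^{2c-1})^\tp$ the columns formed by $1$, the $S_j$ and their partial sums are polynomials in $j$ of degrees $0,\dots,2c$. The remaining columns can be chosen freely. So the limiting design has full rank almost surely, and $\widehat\Gamma_0$ converges weakly. Hence $\widehat\Gamma_0=\mathcal O_p(1)$ along the whole sequence, and the claim follows from \eqref{Ups} and \eqref{equiv}.
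\end{proof}

\subsection{Lower bound}

The lower bound holds for every sample size.

\begin{theorem}\label{T:low}
Let Assumption~\ref{B} hold. There is $\delta_0>0$ such that for all $\vt\in\Theta$, $\ell\ne0$, $h\le1\le T$ and $0<\delta\le\delta_0$ there is $\vt'\in\mathcal M$, with long-run parameter $\Gamma'$, satisfying
\[
 |\vt'-\vt|\lesssim\frac\delta T,\qquad|\ell(\Gamma'-\Gamma)|\asymp\frac{\delta\,\sigma_{T,h}(\ell\beta)}T,\qquad\KL(\PP_{\vt'}\,\|\,\PP_\vt)\lesssim\delta^2 .
\]
\end{theorem}

\begin{corollary}\label{C:low}
For $\delta$ small and fixed, every estimator of $\ell\Gamma$ has an error $\gtrsim\sigma_{T,h}(\ell\beta)/T$ with probability at least $1/3$ under one of $\vt$ and $\vt'$. The error of $\ell\widehat\Gamma$ is $\mathcal O_p(\sigma_{T,h}(\ell\beta)/T)$ under both.
\end{corollary}

The first statement follows from Pinsker's inequality. The second follows from Theorem~\ref{T:up}, because bounded divergence implies contiguity.

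\subsubsection{Proof of Theorem~\ref{T:low}}

We let the trend feed into the stationary state. For $G\in\R^{(N-c)\times c}$, let $\vt[G]$ be obtained from $\vt$ by replacing $C_1$ and $B_2$ by
\[
 C_1'=C_1-C_2A_2^{-1}G,\qquad B_2'=B_2+A_2^{-1}GB_1 .
\]
For small $G$ we have $\vt[G]\in\mathcal M$.

\begin{lemma}\label{L:pert}
The output $Y'$ and the long-run parameter $\Gamma'$ of $\vt[G]$ satisfy
\begin{align*}
 Y'(t)&=Y(t)+C_2e^{A_2t}d_0+\int_0^tC_2e^{A_2(t-u)}GX_1(u)\dd u,\qquad t\ge0,\\
 \Gamma'-\Gamma&=-\beta C_2A_2^{-1}G\,(C_1'^{\,\I})^{-1},
\end{align*}
where $d_0=A_2^{-1}\big(\int_{-\infty}^0e^{-A_2u}G\dd X_1(u)-GZ\big)$. In particular, $\E|d_0|^2\lesssim|G|^2$.
\end{lemma}

\begin{proof}
By \eqref{model}, $Y'(t)-Y(t)=C_2A_2^{-1}\big(\int_{-\infty}^te^{A_2(t-u)}G\dd X_1(u)-GX_1(t)\big)$. Integrate by parts on $[0,t]$. The second identity is $\Gamma'-\Gamma=\beta C_1'(C_1'^{\,\I})^{-1}$.
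\end{proof}

The next lemma is the duality step. It provides a direction $\gamma$ which moves $b$ by $\sigma_{T,h}(b)$. Its effect on the output can also be produced by inputs $z_k$ that are small compared with the sampling noise.

\begin{lemma}\label{L:dual}
For $0\ne b\in\cB$ there are $\gamma\in\R^{N-c}$ and $z_0,z_1,\ldots\in\R^N$ such that $|\gamma|\lesssim1$, $|bC_2A_2^{-1}\gamma|\asymp\sigma_{T,h}(b)$, $|yz_k|\le T^{-k}|y|_h$ for all $y$, and
\begin{equation}\label{dual}
 C_2(s-A_2)^{-1}\gamma=C(s-A)^{-1}\sum_{k\ge0}z_ks^{-k}\qquad\text{for large }|s| .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\rho_0\le1$ with $\rho_0|A_2^{-1}|\le1/2$ on $\Theta$, and put $\rho=\rho_0/T$. The $A$-chains for $b$ with finite norm $\|\cdot\|_\rho$ form a closed affine subspace of a Hilbert space. Let $\lambda^*$ be its element of least norm $\sigma^*$. By Lemma~\ref{L:red}, $\sigma^*\asymp\sigma_{T,h}(b)$. Define
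\[
 z_k=\frac{\rho^{2k}}{h\sigma^*}\,\Sigma_h\lambda_k^{*\tp}.
\]
The Cauchy--Schwarz inequality gives $|yz_k|\le\rho^k|y|_h$, and hence $|z_k|\lesssim\rho^k$. For a chain $\lambda$ of finite norm, $\sum_k\lambda_kz_k$ is the inner product of $\lambda$ and $\lambda^*/\sigma^*$. It equals $0$ if $\lambda$ is a chain for $0$, and $\sigma^*$ if $\lambda$ is a chain for $b$.

Let $V(s)$ be the right-hand side of \eqref{dual}, expanded on the annulus $\rho<|s|<2\rho$. If $a$ is a polynomial with $a(0)\in\cB$, then $\lambda=aC(s-A)^{-1}$ is holomorphic on $|s|<2\rho$. It is thus a chain for $a(0)$ of finite norm, and $\sum_k\lambda_kz_k$ is the constant Laurent coefficient of $aV$. Taking for $a$ all monomials of positive degree shows that $V$ has no negative powers. So $V$ extends holomorphically to $|s|<2\rho$. Taking $a=b$ gives $bV(0)=\sigma^*$.

Split $z_k$ into blocks $z_{k,1}\in\R^c$ and $z_{k,2}\in\R^{N-c}$, and put $\gamma=\sum_kA_2^{-k}z_{k,2}$. Then $|\gamma|\lesssim1$ and
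\[
 V(s)-C_2(s-A_2)^{-1}\gamma=\sum_{k\ge0}C_1z_{k,1}s^{-k-1}-\sum_{k\ge1}\sum_{j=1}^kC_2A_2^{j-k-1}z_{k,2}\,s^{-j}.
\]
The right-hand side is holomorphic on $|s|>\rho$ and vanishes at infinity. The left-hand side is holomorphic on $|s|<2\rho$. By Liouville's theorem both are zero. This proves \eqref{dual} and $-bC_2A_2^{-1}\gamma=\sigma^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:low}]
Apply Lemma~\ref{L:dual} to $b=\ell\beta$. Fix a unit vector $v\in\R^{1\times c}$ and put $\vt'=\vt[\delta T^{-1}\gamma v]$. The first two assertions follow from Lemma~\ref{L:pert}.

Let $x=vX_1$, and let $x^{[k]}$ be its $k$-fold integral from $0$. We invert the Laplace transforms in \eqref{dual} and convolve with $x$. This gives
\[
 \int_0^tC_2e^{A_2(t-u)}\gamma x(u)\dd u=\sum_{k\ge0}\int_0^tCe^{A(t-u)}z_kx^{[k]}(u)\dd u .
\]
Under $\vt$ the observations are a linear function of $(Z,X_2(0),\xi_1,\dots,\xi_n)$. By Lemma~\ref{L:pert}, the observations under $\vt'$ are the \emph{same} function of
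\begin{equation}\label{complete}
 (Z,\ X_2(0)+d_0,\ \xi_1+d_1,\ \dots,\ \xi_n+d_n),
\end{equation}
where
\[
 d_i=\frac\delta T\sum_{k\ge0}\int_{(i-1)h}^{ih}e^{A(ih-u)}z_kx^{[k]}(u)\dd u,\qquad i\ge1 .
\]
Let $x^*=\sup_{[0,T]}|x|$. Then $|x^{[k]}|\le T^kx^*/k!$ on $[0,T]$, and $\E(x^*)^2\lesssim T$ by Doob's inequality. Lemma~\ref{L:norm}(b) and the bound on $z_k$ give $|yd_i|\lesssim\delta T^{-1}h|y|_hx^*$ for all $y$. Hence
\[
 \sum_{i=1}^n\E|\Sigma_h^{-1/2}d_i|^2\lesssim n\,\delta^2T^{-2}h\,\E(x^*)^2\lesssim\delta^2,\qquad\E|d_0|^2\lesssim\delta^2 .
\]
Given $(Z,L')$, all these variables are jointly Gaussian with deterministic covariances. The conditional covariance matrix of $(X_2(0),\xi_1,\dots,\xi_n)$ is $\epsilon_0^2\diag(\Cov X_2(0),\Sigma_h,\dots,\Sigma_h)$. Its first block is uniformly positive definite by controllability. Lemma~\ref{L:KL} and the data processing inequality complete the proof.
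\end{proof}

\subsection{Span versus frequency}

Let the columns of $B_1^\perp\in\R^{m\times(m-c)}$ be an orthonormal basis of $\ker B_1$. Define
\[
 H_0=C_2A_2^{-1}B_2B_1^\perp,\qquad H_l=CA^{l-1}B\quad(l\ge1).
\]
Up to sign, $H_0$ is the cumulated response to the transitory shocks. The other matrices are the coefficients of $H(s)=\sum_{l\ge1}H_ls^{-l}$. We obtain a decreasing sequence of subspaces by putting $\cB_0=\cB$ and
\[
 \cB_l=\{b:b\Psi_l=0\},\qquad\Psi_l=(C_1,H_0,\dots,H_{l-1})\in\R^{d\times lm}\qquad(l\ge1).
\]
We call $\vt$ \emph{regular} if every $\Psi_l$ has full rank, that is, if $\dim\cB_l=\max(d-lm,0)$ for $l\ge1$. Finally, let $\cB_{\rm ex}=\{a(0):a\text{ is a polynomial with }aH=0\}$. These are the cointegrating vectors which belong to an equation \eqref{ode} without noise.

\begin{theorem}\label{T:eval}
Let $0\ne b\in\cB$.
\begin{itemize}
\item[(a)] Let $a$ range over the polynomials of degree at most $N$ such that $a(0)=b$ and $g=aH$ is a polynomial. Then
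\begin{equation}\label{formula}
 \sigma_{T,h}(b)\asymp\min_a\sum_kT^{-k}\Big(|g_k|+\sum_{l=1}^{N-1}h^l|a_kH_l|\Big).
\end{equation}
With constants depending on $\vt$ and $b$,
\begin{equation}\label{mono}
 \sigma_{T,h}(b)\asymp\min_a\max\Big(\{T^{-k}:g_k\ne0\}\cup\{T^{-k}h^l:a_kH_l\ne0,\ 1\le l<N\}\Big).
\end{equation}
\item[(b)] With constants depending on $\vt$ and $b$, we have $\sigma_{T,h}(b)\asymp1$ if $b\notin\cB_1$, and $\sigma_{T,h}(b)\lesssim h+1/T$ if $b\in\cB_1$.
\item[(c)] With constants depending on $\vt$ and $b$, we have $\sigma_{T,h}(b)\lesssim h$ if $b\in\cB_{\rm ex}$, and $\sigma_{T,h}(b)\gtrsim T^{1-N}$ otherwise. Moreover, $\dim\cB_{\rm ex}=d-\rank H$.
\item[(d)] The regular parameters form an open set of full Lebesgue measure in $\mathcal M$. If $\Theta$ consists of regular parameters, then
\[
 \sigma_{T,h}(b)\asymp\sum_{l=0}^{N-1}h^l|bH_l| .
\]
\end{itemize}
\end{theorem}

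\begin{corollary}\label{C:main}
Let Assumption~\ref{B} hold, and fix $\vt$ and $b=\ell\beta\ne0$.
\begin{itemize}
\item[(a)] If $\vt$ is regular and $b\in\cB_l\setminus\cB_{l+1}$, the optimal rate for $\ell\Gamma$ is $T/h^l$.
\item[(b)] Let $T$ be fixed. If $b\in\cB_{\rm ex}$, then $\ell(\widehat\Gamma-\Gamma)=\mathcal O_p(1/n)$. Otherwise there is $\vt'$, arbitrarily close to $\vt$, such that $\ell\Gamma'\ne\ell\Gamma$ and the law of $(Y(t))_{0\le t\le T}$ under $\vt'$ is absolutely continuous with respect to that under $\vt$. No estimator is then consistent under both.
\end{itemize}
\end{corollary}

\subsubsection{Proofs of Theorem~\ref{T:eval} and Corollary~\ref{C:main}}

\begin{proof}[Proof of Theorem~\ref{T:eval}]
(a) The admissible $a$ correspond to the chains of degree less than $N$. With $\lambda_{-1}=0$, comparing coefficients gives
\begin{equation}\label{rec}
 g_k=\lambda_kB,\qquad a_kH_l=\lambda_{k-1}A^{l-1}B-\lambda_kA^lB\quad(l\ge1).
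\end{equation}
Since $h/T\le1$, Lemma~\ref{L:norm}(a) and induction on $l$ give \eqref{formula}.

The arrays $(g_k,a_kH_l)$ form a finite-dimensional affine space. Fixing one array for each pattern of zeros which occurs gives the upper bound in \eqref{mono}. For the lower bound, consider the entries whose weight is at least the right-hand side of \eqref{mono}. No array vanishes on all of them. So the projection of the affine space onto these entries has positive distance from $0$. There are only finitely many sets of entries, and the claim follows.

(b) The constant term of a chain satisfies $-\lambda_0A=bC$. Therefore $\lambda_0BB_1^\perp=-bH_0$ and $\lambda_0A^lB=-bH_l$ for $l\ge1$. By Lemma~\ref{L:norm}(a),
\begin{equation}\label{first}
 |\lambda_0|_h\gtrsim\sum_{l=0}^{N-1}h^l|bH_l|\qquad\text{whenever }-\lambda_0A=bC .
\end{equation}
This settles the case $bH_0\ne0$. If $bH_0=0$, then $bC_2A_2^{-1}B_2=yC_1^\I B_1$ for some $y$. The polynomial $a(s)=\det(I-sA_2^{-1})\,(b+s\,(y,0))$ is admissible and has $g_0=0$. Now apply \eqref{formula}.

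(c) If $aH=0$ and $a(0)=b$, the associated chain has $\lambda B=0$. Hence $\|\lambda\|_{1/T}\lesssim h$, and Lemma~\ref{L:red} applies. If there is no such $a$, then every $g$ in \eqref{mono} is non-zero and of degree less than $N$, which gives the lower bound.

The polynomial solutions of $aH=0$ form a free $\R[s]$-module of rank $d-\rank H$. The values at $0$ of a basis are linearly independent. Otherwise a non-trivial real combination of the basis could be divided by $s$, and the quotient would be a solution outside the module.

(d) The lower bound is \eqref{first}. For the upper bound, first let $b\in\cB_l$ with $l\ge1$ and $lm<d$. With $^+$ denoting the Moore--Penrose inverse, put
\[
 \Psi(s)=\det(I-sA_2^{-1})\big(sH(s)B_1^+,\,-H(s)B_1^\perp,\,H_1,\dots,H_{l-1}\big),\qquad E(s)=\Psi_l^+\Psi(s).
\]
These are polynomial matrices with $\Psi(0)=\Psi_l$ and $E(0)=I$. The polynomial
\[
 a(s)=\det E(s)\,b-b\,\Psi(s)\adj E(s)\,\Psi_l^+
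\]
has $a(0)=b$, $a\Psi=0$ and coefficients $\lesssim|b|$. So $aH=0$ and $aH_i=0$ for $1\le i<l$. By \eqref{rec} its chain satisfies $\lambda A^iB=0$ for $0\le i<l$. Lemmas~\ref{L:norm}(a) and \ref{L:red} give $\sigma_{T,h}(b)\lesssim h^l|b|$, which also holds for $l=0$.

Decompose a general $b$ orthogonally into parts $b^{(l)}\in\cB_l\ominus\cB_{l+1}$. Then $|b^{(l)}|\lesssim|b\Psi_{l+1}|\le\sum_{i\le l}|bH_i|$. The upper bound follows from the triangle inequality.

Regularity means that finitely many rational functions of $\vt$ do not vanish. It thus suffices to find, for each $l$, matrices for which $\Psi_l$ has full rank. Let $B_1=(I_c,0)$, and let $A_2$ be diagonal with distinct negative entries. The column space of $\Psi_l$ is the image under $C$ of $\R^c\oplus\mathcal V$. If $v_1,\dots,v_m$ are the columns of $B_2$, then $\mathcal V$ is spanned by the $A_2^iv_j$ with $0\le i\le l-2$ and by the $A_2^{-1}v_j$ with $j>c$. Choose $v_j=A_2^{n_j}(1,\dots,1)^\tp$ so that these $lm-c$ vectors involve consecutive powers of $A_2$. They form a Vandermonde system, so $\R^c\oplus\mathcal V$ has dimension $\min(N,lm)$. A suitable $C$ then gives rank $\min(d,lm)$.
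\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:main}]
In view of Theorem~\ref{T:up}, Corollary~\ref{C:low} and Theorem~\ref{T:eval}, only the case $b\notin\cB_{\rm ex}$ remains. Apply Theorem~\ref{T:low} with $h=2^{-p}T$ and a small fixed $\delta$. Let $\vt'$ be a limit point of the alternatives as $p\to\infty$. By Theorem~\ref{T:eval}(c), $\ell\Gamma'\ne\ell\Gamma$. The divergence decreases when the grid is coarsened, and it is weakly lower semicontinuous. So the divergence of $\vt'$ from $\vt$ is $\lesssim\delta^2$ on every dyadic grid. These grids generate the $\sigma$-field of the path. Hence the path laws have finite divergence, which implies absolute continuity.
\end{proof}

\section{Asymptotic distribution and efficiency}\label{sec:4}

In this section $T\to\infty$, while $h\le1$ is still arbitrary. We denote by $\cN$ an $r\times c$ matrix of independent standard normal variables, independent of all other limits.

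\subsection{A pivotal limit}

The rates depend on the unknown model, but they are not needed for confidence regions. Let $\widehat V$ be the matrix of residual sums of squares and products in the regression \eqref{reg}. Let $Q^{-1}$ be the upper left $c\times c$ block of the inverse Gram matrix of the regressors.

\begin{theorem}\label{T:pivot}
Let $\mathcal W$ be a standard $r\times r$ Wishart matrix with $K-\nu$ degrees of freedom. Then
\[
 \tr\big[\widehat V^{-1}(\widehat\Gamma-\Gamma)Q(\widehat\Gamma-\Gamma)^\tp\big]\cid\tr\big[\mathcal W^{-1}\cN\cN^\tp\big].
\]
\end{theorem}

\begin{proof}
Let $\widehat V_0$ and $Q_0$ belong to the standardized regression. Then $\widehat V=\tau^{-1}\Upsilon\widehat V_0\Upsilon^\tp$ and $Q=\tau Q_0$. By \eqref{equiv} the statistic equals $\tr[\widehat V_0^{-1}\widehat\Gamma_0Q_0\widehat\Gamma_0^\tp]$. In any subsequential limit, the vectors $(e_j,x_j')$ are iid non-degenerate Gaussian, and the $x_j$ are functions of $x_1',\dots,x_K'$. Thus $e_j$ is a linear function of $x_j'$ plus an error. The errors are iid $N(0,\Sigma_e)$ with $\Sigma_e$ non-singular, and they are independent of all regressors. This is the classical multivariate linear model. In it,
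\begin{equation}\label{MN}
 \widehat\Gamma_0=\Sigma_e^{1/2}\cN Q_0^{-1/2},\qquad\widehat V_0=\Sigma_e^{1/2}\mathcal W\,\Sigma_e^{1/2},
\end{equation}
with $\cN$, $\mathcal W$ and $Q_0$ independent.
\end{proof}

\subsection{The minimax constant}

Let $\Lambda\in\R^{r\times N}$ be the solution of $-\Lambda F=h\beta C$ whose rows have least norm $|\cdot|_h$. Put $\Omega_h=h^{-1}\Lambda\Sigma_h\Lambda^\tp$.

\begin{lemma}\label{L:Omega}
For $b=\ell\beta$,
\begin{equation}\label{Omega}
 \ell\Omega_h\ell^\tp=|bH_0|^2+\sum_{j\ne0}|bH(2\pi\ii j/h)|^2 .
\end{equation}
If $\vt$ and $b\in\cB_l\setminus\cB_{l+1}$ are fixed and $h\to0$, then
\[
 \ell\Omega_h\ell^\tp\sim\frac{|\mathsf B_{2l}|}{(2l)!}\,|bH_l|^2h^{2l},
\]
where $\mathsf B_{2l}$ is the Bernoulli number. If $\Theta$ consists of regular parameters, then $\sigma_{1,h}(b)\lesssim|\ell\Omega_h^{1/2}|$.
\end{lemma}

\begin{proof}
Let $y=(y_1,y_2)$ satisfy $-yF=hbC$. The Fourier coefficients of $t\mapsto ye^{Aht}B$ on $[0,1]$ are $bH(2\pi\ii j/h)$ for $j\ne0$, and $y_1B_1-bC_2A_2^{-1}B_2$ for $j=0$. Minimizing over the free block $y_1$ gives \eqref{Omega}. The asymptotic formula follows from the expansion of $H$ at infinity and from $\sum_{j\ne0}(2\pi j)^{-2l}=|\mathsf B_{2l}|/(2l)!$ for $l\ge1$.

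Put $f(x)=(e^x-1)/x$. By Lemma~\ref{L:norm}(b),
\begin{equation}\label{lam0}
 \lambda_0=\ell\Lambda f(hA)\quad\text{satisfies}\quad-\lambda_0A=bC,\qquad|\lambda_0|_h\lesssim|\ell\Omega_h^{1/2}| .
\end{equation}
The last claim follows from \eqref{first} and Theorem~\ref{T:eval}(d).
\end{proof}

The series in \eqref{Omega} is the loss of efficiency from point sampling studied by Chambers \cite{Ch1}. On $\cB_1$ it is the only term.

Let $\psi:[0,\infty)\to[0,\infty)$ be bounded, continuous and non-decreasing, and let $W$ be a standard $c$-dimensional Brownian motion. Define
\[
 \mathcal R_n(\widetilde\Gamma)=\sup_{\vt\in\Theta}\E_\vt\,\psi\Big(T\big|\Omega_h^{-1/2}(\widetilde\Gamma-\Gamma)(\Sigma^\I)^{1/2}\big|\Big),\qquad
 \mathcal R^*=\E\,\psi\big(|\cN\mathcal J^{-1/2}|\big),
\]
where $\mathcal J=\int_0^1W(t)W(t)^\tp\dd t$. For fixed $h$, this normalization and limit are those of the classical theory of Phillips \cite{Ph2}. The next theorem shows that they remain optimal however fast $h$ decreases, although $\Omega_h$ then degenerates at several speeds.

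\begin{theorem}\label{T:const}
Let $\Theta$ consist of regular parameters.
\begin{itemize}
\item[(a)] For each $\epsilon>0$ there are $\phi$ and $K$ such that $\limsup_n\mathcal R_n(\widehat\Gamma)\le\mathcal R^*+\epsilon$.
\item[(b)] If $L$ is a Brownian motion and $\Theta$ has an interior point, then $\inf_{\widetilde\Gamma}\mathcal R_n(\widetilde\Gamma)\to\mathcal R^*$, where the infimum is over all estimators.
\end{itemize}
\end{theorem}

\subsubsection{Proof of Theorem~\ref{T:const}}

\begin{proof}[Proof of (a)]
By \eqref{Ups} and Lemma~\ref{L:Omega}, $\Omega_h^{-1/2}\Upsilon$ is bounded. Pass to a subsequence as in Theorem~\ref{T:pivot} along which it converges to some $\Upsilon_*$ and $\vt$ converges. By \eqref{equiv} and \eqref{MN},
\[
 T\Omega_h^{-1/2}(\widehat\Gamma-\Gamma)\cid\Upsilon_*\Sigma_e^{1/2}\cN(K^{-2}Q_0)^{-1/2}.
\]

\textbf{Step 1:} The operator norm of $\Upsilon_*\Sigma_e^{1/2}$ is at most $\|\phi\|_{L^2}$. Let $|\ell_0|=1$ and $\ell=\ell_0\Omega_h^{-1/2}$. Lemma~\ref{L:disc} with $T'=1$ and Lemma~\ref{L:Omega} give $a\in\mathcal A$ with $a(0)=\ell\beta$ and $h\|p_a\|_h\lesssim1$. Both $hp_{a,0}$ and $\ell\Lambda$ solve $-yF=h\ell\beta C$. Hence $\ell\Lambda-hp_{a,0}=(y_1,0)$, and $|y_1|\lesssim|(y_1,0)|_h\lesssim1$.

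Add $zh^{-1}(y_1(C_1^\I)^{-1},0)$ to $a(z)$. This adds $(y_1,0)$ to $hp_{a,0}$ and $\mathcal O(h^{-k})$ to $hp_{a,k}$. Now the block $k=0$ of $J(a)$ has norm one, and the other blocks are $\mathcal O(\tau^{-k})$. By Lemma~\ref{L:atoms}, $J(a)\zeta_j$ is asymptotically $N(0,\|\phi\|_{L^2}^2)$. On the other hand, $J(a)\zeta_j$ equals $\ell\Upsilon e_j$ plus a bounded linear function of $x_j'$. So its limiting variance is at least $|\ell_0\Upsilon_*\Sigma_e^{1/2}|^2$.

\textbf{Step 2:} We let $K\to\infty$ in the limit model. There $x_j=(\Sigma^\I)^{1/2}\int_0^1\phi(t)W(j-1+t)\dd t$ jointly in law. After a linear transformation the $x_j'$ are iid standard normal, and
\[
 Q_0=\sum_jx_jx_j^\tp-\Big(\sum_jx_jx_j'^\tp\Big)\Big(\sum_jx_j'x_j'^\tp\Big)^{-1}\Big(\sum_jx_j'x_j^\tp\Big).
\]
Each $x_j$ is the sum of a function of earlier blocks, with variance $\mathcal O(K)$, and a Gaussian term with bounded variance. Thus $\E|\sum_jx_jx_j'^\tp|^2=\mathcal O(K^2)$, and the subtracted matrix is $\mathcal O_p(K)$, uniformly over all limit models. By Brownian scaling, $K^{-2}(\Sigma^\I)^{-1/2}Q_0(\Sigma^\I)^{-1/2}\cid\mathcal J$. It remains to choose first $\|\phi\|_{L^2}$ close to $1$ and then $K$ large.
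\end{proof}

\begin{proof}[Proof of (b)]
By (a), only the lower bound is needed. Fix an interior point $\vt$ of $\Theta$.

\textbf{Step 1:} Local alternatives. Put $E=h^{-1}\Sigma_h\Lambda^\tp\Omega_h^{-1/2}$. Its first $c$ rows vanish by the minimality of $\Lambda$, and
\[
 \Lambda E=\Omega_h^{1/2},\qquad E^\tp\Sigma_h^{-1}E=h^{-1}I_r,\qquad|yE|\le|y|_h .
\]
For $\mathsf U$ in a bounded subset of $\R^{r\times c}$, and with $f$ as in \eqref{lam0}, define $G$ by
\[
 \begin{pmatrix}0\\G\end{pmatrix}=\bar G=T^{-1}f(hA)^{-1}E\,\mathsf U\,(\Sigma^\I)^{-1/2}C_1^\I .
\]
Lemma~\ref{L:norm}(b) gives $|y\bar G|\lesssim|y|_h/T$. In particular, $\vt[G]\in\Theta$ for large $n$. Since $-\beta C_2A_2^{-1}f(hA_2)^{-1}$ is the second block of $\Lambda$, Lemma~\ref{L:pert} yields
\begin{equation}\label{local}
 T\Omega_h^{-1/2}(\Gamma'-\Gamma)(\Sigma^\I)^{1/2}=\mathsf U+\mathcal O(1/T).
\end{equation}

We check that the normalization at $\vt[G]$ may be replaced by that at $\vt$. For $\Sigma^\I$ this is clear. In \eqref{Omega} write $bH(s_j)=bC_2(s_j-A_2)^{-1}B_2$ with $s_j=2\pi\ii j/h$. The matrix $H_0$ is unchanged. By \eqref{local}, $b=\ell\beta$ changes by $\mathcal O(|\ell\Omega_h^{1/2}|/T)$. The change of $B_2$ adds $-\lambda_0(s_j-A)^{-1}\bar GB_1$, with $\lambda_0$ from \eqref{lam0}. By Lemma~\ref{L:norm}(b) this is $\mathcal O(|\ell\Omega_h^{1/2}|/(T|j|))$. So the quadratic form $\Omega_h$ changes by a factor $1+\mathcal O(1/T)$.

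\textbf{Step 2:} Reduction to a Gaussian regression. The observations under $\vt[G]$ are a function, not depending on $\mathsf U$, of the vector \eqref{complete}. Now $d_i=\int_{(i-1)h}^{ih}e^{A(ih-u)}\bar GX_1(u)\dd u$. Freezing $X_1$ at the left endpoint turns $d_i$ into
\[
 d_i^0=hT^{-1}E\,\mathsf U\,\tilde x_{i-1},\qquad\tilde x_i=(\Sigma^\I)^{-1/2}C_1^\I X_1(ih).
\]
We have $\E|d_0|^2+\sum_i\E|\Sigma_h^{-1/2}(d_i-d_i^0)|^2\lesssim T^{-2}+h/T\to0$. The first $c$ components of $d_i$ and $d_i^0$ vanish. So the $\tilde x_i$ can be read off from \eqref{complete}, and subtracting the $d_i^0$ is a bijection. By Lemma~\ref{L:KL}, the total variation distance between the laws of \eqref{complete} and of $(Z,X_2(0),\xi_1+d_1^0,\dots,\xi_n+d_n^0)$ tends to zero, uniformly in $\mathsf U$.

The log-likelihood ratio of the latter vector against $\mathsf U=0$ is $\tr(\mathsf U^\tp\mathcal S_n)-\frac12\tr(\mathsf U\mathcal J_n\mathsf U^\tp)$, where
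\[
 \mathcal S_n=\frac{h^{1/2}}T\sum_i\eta_i\tilde x_{i-1}^\tp,\qquad\mathcal J_n=\frac h{T^2}\sum_i\tilde x_{i-1}\tilde x_{i-1}^\tp,\qquad\eta_i=h^{1/2}E^\tp\Sigma_h^{-1}\xi_i .
\]
The $\eta_i$ are iid standard normal. They are independent of the $\tilde x_i$, because the first $c$ rows of $\Cov(\xi_i,\eta_i)=h^{1/2}E$ vanish. Hence $(\mathcal S_n,\mathcal J_n)\cid(\cN\mathcal J^{1/2},\mathcal J)$, so the family is locally asymptotically mixed normal. The local asymptotic minimax theorem for such families (Le Cam and Yang \cite[Section 6.6]{LY}) states that
\[
 \lim_{R\to\infty}\liminf_{n\to\infty}\ \inf_{\widetilde{\mathsf U}}\sup_{|\mathsf U|\le R}\E_{\mathsf U}\,\psi(|\widetilde{\mathsf U}-\mathsf U|)\ge\mathcal R^* .
\]
Together with Step 1 this proves the claim.
\end{proof}

\section{Examples}\label{sec:5}

Let Assumption~\ref{B} hold in both examples.

\subsection{A bivariate model with phase transitions}\label{sec:biv}

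Let $Y^\I=L_1$ and $Y^\II=\Gamma L_1+V$. Here $V$ is the CARMA process with transfer function $s^k/(1+s)^{k+l}$, where $k\ge0$ and $l\ge1$. It is driven by $\varrho'L_1+\varrho L_2$, with $\varrho\in[0,1]$ and $\varrho'=\sqrt{1-\varrho^2}$. Uniformly in $\varrho$, the optimal error for $\Gamma$ is of order
\begin{equation}\label{ex}
 \frac\varrho{T^{k+1}}+\frac{h^l}T+\frac h{T^{k+2}} .
\end{equation}

To see this, write $a=a'\cdot(1,0)+a''\beta$ in \eqref{formula}. Admissibility forces $a'(0)=0$ and $a''=(1+s)^{k+l}\pi(s)$ with $\pi(0)=1$. Thus $g_k=(a'_{k+1}+\varrho',\varrho)$ and $|a_0H_l|=1$, which gives the first two terms as lower bounds. For $l=1$ the third term is dominated by the second. For $l\ge2$ it follows from $|g_k|+|a_{k+1}H_1|=|g_k|+|a'_{k+1}|\ge1$. The choice $a'=-\varrho's^{k+1}$ and $\pi=1$ gives the upper bound.

Three cases of \eqref{ex} are instructive.
\begin{itemize}
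\item For $k=0$ and $l=1$ the equilibrium error is an Ornstein--Uhlenbeck process, and the error is $\varrho/T+1/n$. Faster sampling pays until $h$ reaches the size $\varrho$ of the transitory shock.
\item For $\varrho=1$ and $k=l=1$ the model is multicointegrated, and the error is $T^{-2}+1/n$. The squared rate known from discrete time is available if and only if $h=\mathcal O(1/T)$.
\item For $\varrho=0$, $k=0$ and $l=2$ the error is $h^2/T+h/T^2$. It is quadratic in the step for $h\ge1/T$ and linear in the step for $h\le1/T$.
\end{itemize}

\subsection{A three-dimensional model with one shock}

Let $m=c=1$, $Y^\I=L$ and $Y^\II=(\Gamma_1,\Gamma_2)^\tp L+(V_1,V_2)^\tp$, where $\mathrm dV_i=-\mu_iV_i\dd t+\mathrm dL$ and $0<\mu_1<\mu_2$. Then $\beta H_1=(1,1)^\tp$ and $\beta H_2=-(\mu_1,\mu_2)^\tp$, so the model is regular. Each of $\Gamma_1$ and $\Gamma_2$ has optimal rate $T/h$, whereas $\Gamma_1-\Gamma_2$ has optimal rate $T/h^2$. The corresponding values of $\ell\Omega_h\ell^\tp$ are asymptotic to $h^2/12$ and $(\mu_2-\mu_1)^2h^4/720$. On a fixed window, the long-run parameter $\Gamma_1-\Gamma_2$ is therefore estimated at rate $n^2$.

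\section{Conclusion}\label{sec:6}

The rate $n$ obtained in \cite{FS2} for a fixed sampling distance covers several different rates, which separate when the distance shrinks. The optimal rate equals the span exactly for the cointegration relations whose cumulated response to the transitory shocks is non-zero. A model with fewer shocks than series always has relations of the other kind, and at least $d-m$ of them can be learned from a bounded time window.

Our upper bounds concern the block regression. We have not shown that the QML estimator attains them when $h\to0$. The lower bounds use a Gaussian component and make no claim about pure-jump drivers. As in \cite{FS2}, the number of trends is known and there is no measurement error.

\appendix
\section{Auxiliary results}

The eigenvalues of $hA$, for $0\le h\le1$ and $\vt\in\Theta$, form a compact set which meets the imaginary axis only at $0$. Let $O$ be a bounded open neighbourhood of this set whose closure avoids $2\pi\ii\mathbb Z\setminus\{0\}$. Part (a) of the next lemma is a uniform version of the known small-time behaviour of the controllability Gramian; compare Seidman \cite{Se}.

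\begin{lemma}\label{L:norm}
Let $y\in\mathbb C^{1\times N}$ and $0<h\le1$.
\begin{itemize}
\item[(a)] $|y|_h\asymp\sum_{l=0}^{N-1}h^l|yA^lB|$.
\item[(b)] If $f$ is holomorphic and bounded on $O$, then $|yf(hA)|_h\lesssim\sup_O|f|\cdot|y|_h$.
\item[(c)] $|\Sigma_h^{-1/2}e^{At}B|\lesssim h^{-1/2}$ for $0\le t\le h$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal K=(B,hAB,\dots,(hA)^{N-1}B)$, and let $\mathsf C$ be the companion matrix of the characteristic polynomial of $hA$. By the Cayley--Hamilton theorem $hA\mathcal K=\mathcal K(\mathsf C\otimes I_m)$. Hence $f(hA)\mathcal K=\mathcal K(f(\mathsf C)\otimes I_m)$. The matrices $\mathsf C$, including those for $h=0$, form a compact set.

We have $ye^{Aht}B=y\mathcal K(e^{t\mathsf C}\mathsf e_1\otimes I_m)$, where $\mathsf e_1$ is the first unit vector. Since $\mathsf e_1$ is cyclic for $\mathsf C$, the matrix $\int_0^1e^{t\mathsf C}\mathsf e_1\mathsf e_1^\tp e^{t\mathsf C^\tp}\dd t$ is positive definite. By compactness $|y|_h\asymp|y\mathcal K|$, which is (a). Cauchy's formula on a fixed contour in $O$ gives $|f(\mathsf C)|\lesssim\sup_O|f|$, and (b) follows. Finally, $|ye^{At}B|\lesssim|ye^{At}|_h\lesssim|y|_h=h^{-1/2}|y\Sigma_h^{1/2}|$, which is (c).
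\end{proof}

The second lemma uses the feedback form of the solution of a linear-quadratic control problem.

\begin{lemma}\label{L:red}
Let $\rho>0$, and let $\lambda$ be an $\tilde A$-chain for $b$ with $\|\lambda\|_\rho<\infty$. Then there is a polynomial $\tilde A$-chain for $b$ of degree less than $N$ and norm at most $2^N\|\lambda\|_\rho$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the Hilbert space of sequences $\mu$ with $\|\mu\|_\rho<\infty$ such that $\mu_{k-1}-\mu_k\tilde A$ lies in the row space of $C$ for all $k\ge1$. Let $\mathcal V=\{\mu_0:\mu\in\mathcal H\}$. For $y\in\mathcal V$ let $\mu(y)$ be the unique element of least norm with $\mu_0=y$. It is linear in $y$.

The shifted sequence $(\mu_{k+1}(y))_k$ also has least norm given its first term, since otherwise we could improve the tail of $\mu(y)$. Hence $\mu_k(y)=y\Phi^k$ for a linear map $\Phi$ of $\mathcal V$. As $\rho^ky\Phi^k\to0$ for every $y$, the eigenvalues of $\rho\Phi$ lie in the unit disc. So $\pi(s)=\det(I-s\Phi)$ satisfies $\pi(0)=1$ and $\sum_k\rho^k|\pi_k|\le2^N$. The product $\pi(s)\sum_k\lambda_0\Phi^ks^k=\lambda_0\adj(I-s\Phi)$ is a chain for $b$ of degree less than $N$. Its norm is at most $2^N\|\mu(\lambda_0)\|_\rho\le2^N\|\lambda\|_\rho$.
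\end{proof}

\begin{lemma}\label{L:KL}
Let $(V,D)$ be conditionally Gaussian given a $\sigma$-field $\mathcal G$, with deterministic conditional covariances. Let $\Sigma=\Cov(V\mid\mathcal G)$ be non-singular, and suppose that $\epsilon^2=\E|\Sigma^{-1/2}D|^2\le1/25$. Then, for every $\mathcal G$-measurable $Z$, the divergence of the law of $(Z,V+D)$ from that of $(Z,V)$ is at most $3\epsilon^2$.
\end{lemma}

\begin{proof}
We may assume $\Sigma=I$. Work conditionally on $\mathcal G$. Let $\mu$ be the mean of $D$, let $\epsilon_1^2=\tr\Cov D\le\epsilon^2$, and let $R=\Cov(D,V)$. Then $RR^\tp\le\Cov D$. Hence $\Cov(V+D)=I+E$, where $E=R+R^\tp+\Cov D$ and $|E|\le2\epsilon_1+\epsilon_1^2\le2.2\,\epsilon_1<1/2$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the conditional divergence is
\[
 \tfrac12\big(|\mu|^2+\tr E-\log\det(I+E)\big)\le\tfrac12\big(|\mu|^2+|E|^2\big)\le3\big(|\mu|^2+\epsilon_1^2\big).
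\]
Take expectations and use the convexity of the divergence.
\end{proof}

\end{document}
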